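# The Cubic Law: When Is Wider Better at Equal Norm?

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-based capacity control invites a comparison between models of different widths and equal norm. We ask when the wider model has the smaller test risk, and answer this for the deterministic equivalents of random features ridge regression with any spectrum, target and noise level. Wider is always better at equal norm if and only if the squared norm of the kernel interpolant is a concave function of the *cube* of the sample size. Without this condition, the risk at a fixed norm can rise and fall arbitrarily often as the width grows. However, widening can at most square the test error, measured in units of the noise, and this bound is sharp. For eigenvalues $k^{-\alpha}$ and noisy labels, the threshold is exactly $\alpha=3$. Above it, the random estimator itself has a finite optimal width, which we compute.

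## 1 Introduction

Test risk plotted against the number of parameters can descend twice [1]. Wang, Chen, Rosasco and Liu [2] plot it against the norm of the estimator instead. For random features models (RFMs) they obtain a "$\varphi$ curve" with an under-parameterized and an over-parameterized branch, so that one norm can correspond to two risks.

In their theoretical curves the wider model is the better of the two. They derive this ordering for ridgeless models with power-law spectra, as the narrow model approaches the interpolation threshold. They also see the opposite ordering in some experiments, and attribute it to data that violate their assumptions. This leads to the following question:

> *Among random features models with the same norm, when is the wider one better, and how much worse can it be?*

Two effects compete. A narrow model spends part of its norm on fluctuations of its features, which adds error. It then has less norm left to fit the labels, which helps if it is overfitting. We determine the exact balance, over all widths and all ridge parameters.

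### 1.1 Contributions and findings

Let $H(m)$ be the deterministic equivalent of the squared norm of the kernel interpolant of $m$ samples. Table 1 lists the results.

**Table 1: Effect of increasing the width at fixed norm.**

| Result | Spectrum | Object | Conclusion |
|---|---|---|---|
| Theorem 3.1 | Any | Deterministic equivalent | Always helps iff $H$ is concave in $m^3$ |
| Theorem 3.2 | Any | Deterministic equivalent | At most squares the error |
| Proposition 3.3 | Multi-scale | Deterministic equivalent | Any number of descents |
| Theorem 4.1 | $k^{-\alpha}$ | Deterministic equivalent | With noise, always helps iff $\alpha\le3$ |
| Theorem 4.2 | $k^{-\alpha}$ | Random estimator | Limiting risk and optimal width |

- **One curve decides the question.** The criterion involves only $H$, which describes an infinite-width model on its training set.
- **Fixing the norm does not remove multiple descent.** It does limit the height of each ascent.
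- **Infinite width can be the worst choice.** For noisy power laws, this happens once $\alpha$ exceeds a threshold near $4.141$. No violation of the assumptions of [2] is needed.

**Notations:** Calligraphic letters $\mathcal R,\mathcal N$ are random, and $\mathsf R,\mathsf N$ are their deterministic equivalents. "Norm" means squared $\ell_2$ norm. In statements about deterministic equivalents, the sample size $n$ and the width $p$ are real parameters.

### 1.2 Related work

**Monotonicity in width:** Nakkiran et al. [3] show that optimally tuned ridge makes the risk monotone in an isotropic model. Simon et al. [4] prove this for the deterministic equivalents of general RFMs. Theirs is the closest monotonicity theorem, but it compares only the minimum of the risk at each width. We compare entire risk–norm curves. Kim [5] constructs feature laws whose finite-width corrections have either sign, without constraining the norm.

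**Norm-based capacity:** Besides [2], Yang, Bai and Mei [6] study norm balls in RFMs and compute uniform convergence bounds over them. Wang, Sonthalia and Hu [7] show that near-interpolators of noisy power-law data have norm $\Omega(n^\alpha)$. Our criterion shows that this growth exponent also decides whether width helps.

**Techniques:** We use the equivalents of [2, 4, 8]. The view of finite width as an increased effective ridge is due to Jacot et al. [9]. Describing constrained least squares by a fixed-point equation is standard; see Han [10]. Multiple descent without a norm constraint is constructed in [11]. Our example uses the superposition of bias–variance trade-offs described by Yilmaz and Heckel [12].

## 2 Preliminaries

We use the setting of [2, 8]. The feature map has the singular value decomposition $\varphi(\boldsymbol x,\boldsymbol\omega)=\sum_{k\le d}\xi_k\psi_k(\boldsymbol x)\phi_k(\boldsymbol\omega)$, where $d\le\infty$ and $\boldsymbol\Lambda=\mathrm{diag}(\xi_k^2)$ is positive with finite trace. The labels are $y_i=\sum_k\theta_k\psi_k(\boldsymbol x_i)+\varepsilon_i$, with $\boldsymbol\theta\in\ell^2$ and independent centered noise of variance $\sigma^2$. We assume $(\sigma,\boldsymbol\theta)\ne0$.

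For $n$ independent inputs and $p$ independent weights, put $G_{ik}=\psi_k(\boldsymbol x_i)$, $F_{jk}=\xi_k\phi_k(\boldsymbol\omega_j)$ and $\boldsymbol Z=\boldsymbol G\boldsymbol F^\top/\sqrt p$. The estimator, its risk and its norm are
$$\hat{\boldsymbol a}=(\boldsymbol Z^\top\boldsymbol Z+\lambda)^{-1}\boldsymbol Z^\top\boldsymbol y,\qquad \mathcal R_\lambda=\mathbb E_\varepsilon\|\boldsymbol\theta-\boldsymbol F^\top\hat{\boldsymbol a}/\sqrt p\|^2,\qquad \mathcal N_\lambda=\mathbb E_\varepsilon\|\hat{\boldsymbol a}\|^2 .$$

For $\kappa>0$, let $s_k=\xi_k^2/(\xi_k^2+\kappa)$ and
$$z=\sum_k s_k,\qquad q=\sum_k s_k^2,\qquad w=z-q,$$
$$A=\sigma^2+\sum_k\theta_k^2(1-s_k)^2,\qquad B=\kappa^{-1}\sum_k\theta_k^2s_k(1-s_k).$$
The effective ridge $\kappa$, called $\nu_2$ in [2, 8], solves
$$\lambda=\kappa(n-z)(1-z/p),\qquad z\le\min(n,p).\tag{1}$$
Write $\mathsf L=\sigma^2+\mathsf R$ for the test error. In this notation, the equivalents of [8, Theorem 3.3] and [2, Theorem 3.1] are
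$$\Upsilon=\frac1n\Big(q+\frac{w^2}{p-q}\Big),\qquad \mathsf L=\frac{A+\kappa wB/(p-q)}{1-\Upsilon},\qquad \mathsf N=\frac p{p-q}\Big(B+\frac{w\mathsf L}{n\kappa}\Big).\tag{2}$$

A *model* is a pair $p\in(0,\infty]$, $\lambda\ge0$ for which (1) has a solution $\kappa>0$, other than the pole $(p,\lambda)=(n,0)$. The case $p=\infty$ is kernel ridge regression. By Lemma A.1, at most one model of width $p$ has a given norm $N$. When it exists, we denote its risk by $\mathsf R(n,p,N)$.

For $0<m<d$, define $\kappa_m$ by $z(\kappa_m)=m$. Setting $n=m$, $p=\infty$ and $\lambda=0$ in (2) gives the norm of the kernel interpolant:
$$H(m)=\frac{\sigma^2}{\kappa_m}+\langle\boldsymbol\theta,(\boldsymbol\Lambda+\kappa_m)^{-1}\boldsymbol\theta\rangle .$$
Its *growth exponent* is
$$\beta(m)=1+\frac{mH''(m)}{H'(m)}.$$
If $H(m)=c_0+c_1m^b$, then $\beta\equiv b$. Since $H'>0$, the function $H$ is concave in $m^3$ exactly when $\beta\le3$ everywhere.

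## 3 Width under norm-based capacity

The results of this section hold for every spectrum and target. Their proofs are in Appendix B.

**Theorem 3.1 (Cubic law).**

*(a) Suppose $\beta(m)\le3$ for all $m\in(0,d)$ with $m\le n$. Then, for every $N$, the risk $\mathsf R(n,p,N)$ is strictly decreasing in $p$ on the set of widths that attain the norm $N$.*

*(b) For any $n<d$, all sufficiently large widths attain the norm $H(n)$, and as $p\to\infty$,*
$$\mathsf R(n,p,H(n))=\mathsf R(n,\infty,H(n))+\frac{3-\beta(n)}2\cdot\frac{n\kappa_nH(n)}p+O(p^{-2}).\tag{3}$$

*Hence wider is better at equal norm, for all $n$ and $N$, if and only if $H$ is a concave function of $m^3$.*

**Remark:** For ridgeless models with unconstrained norm, the price of a finite width $p>n$ is $n\kappa_nH(n)/(p-n)$ [2, Proposition E.1]. By (3), matching the norm multiplies this price by $(3-\beta(n))/2$ to first order. Part (a) says that this one first-order test, applied at all sample sizes up to $n$, controls every width and every ridge. In particular, it places the over-parameterized branch of every $\varphi$ curve below the other branch at all common norms.

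When the condition fails, there is still a universal limit on the damage.

**Theorem 3.2 (Square law).** *Let $\sigma>0$. If two models with the same sample size and norm have widths $p_1<p_2$, then*
$$\frac{\mathsf L_2}{\sigma^2}\le\Big(\frac{\mathsf L_1}{\sigma^2}\Big)^2,\qquad\text{that is,}\qquad\mathsf R_2\le2\mathsf R_1+\frac{\mathsf R_1^2}{\sigma^2}.$$
*For every integer $j\ge3$, there is such a pair with $\sigma=1$, $\mathsf L_1=j$ and $\mathsf L_2=(j-1)(j-2)$. Thus neither the exponent nor the constant in the first inequality can be lowered.*

**Remark:** Take $\boldsymbol\Lambda=\boldsymbol I_{720}$, $n=710$, $\boldsymbol\theta=0$ and $\sigma=1$. The ridgeless models with $p=639$ and $p=\infty$ both have $\mathsf N=71$, while their errors are $\mathsf L=10$ and $\mathsf L=72$. If instead $\mathsf R_1=O(\sigma^2)$, widening costs at most a constant factor. In that regime the effect cannot be seen in scaling exponents.

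**Proposition 3.3 (Multiple descent at fixed norm).** *For every $K$, there are $\boldsymbol\Lambda,\boldsymbol\theta,n,N$ and widths $p_1<\dots<p_{2K}$ such that, with $\sigma=1$, the risk $\mathsf R(n,p_i,N)$ is below $1$ for odd $i$ and above $1$ for even $i$.*

## 4 Characterization under power laws

We now take $\xi_k^2=k^{-\alpha}$ with $\alpha>1$, and put $C_\alpha=\pi/(\alpha\sin(\pi/\alpha))$. The proofs are in Appendix C.

### 4.1 The exact threshold

**Theorem 4.1.**

*(a) If $\alpha\le3$, wider is better at equal norm for every target, noise level, sample size and norm.*

*(b) If $\sigma>0$, then $\beta(m)\to\alpha$ as $m\to\infty$, for every target. So for $\alpha>3$, monotonicity fails at all large $n$.*

*(c) If $\sigma=0$ and $\theta_k^2=k^{-1-2\alpha r}$ with $0<r<1/2$, then $\beta(m)\to\alpha(1-2r)$.*

**Remark:** Part (a) holds for the discrete spectrum, with no integral approximation, and includes the critical exponent $\alpha=3$.

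### 4.2 The optimal width

To pass to the random estimator, we use the concentration assumption of [2, 8]. It holds, for example, for Gaussian features.

**Assumption 1.** There is $C_*>0$ such that both $\boldsymbol h=(\xi_k\psi_k(\boldsymbol x))_k$ and $\boldsymbol h=(\xi_k\phi_k(\boldsymbol\omega))_k$ satisfy
$$\mathbb P\big(|\boldsymbol h^\top\boldsymbol M\boldsymbol h-\mathrm{Tr}(\boldsymbol\Lambda\boldsymbol M)|\ge t\|\boldsymbol\Lambda^{1/2}\boldsymbol M\boldsymbol\Lambda^{1/2}\|_F\big)\le C_*e^{-t/C_*}$$
for all $t\ge0$ and all positive semi-definite $\boldsymbol M$ with $\mathrm{Tr}(\boldsymbol\Lambda\boldsymbol M)<\infty$.

Fix $t\in(0,1)$ and the norm $N_n=t\sigma^2(n/C_\alpha)^\alpha$, which is asymptotic to $tH(n)$. For $\eta\in[0,1)$, let $x(\eta)$ be the unique root in $(0,1)$ of
$$x^{\alpha+1}/t+x\big(1+(\alpha-2)\eta\big)=1+(\alpha-1)\eta,\tag{4}$$
and put $\gamma(\eta)=x(\eta)/(1-\eta)$. This function increases from $\gamma(0)$ to $\infty$, so $\eta$ parameterizes the width.

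**Theorem 4.2 (Risk at fixed norm).** *Suppose Assumption 1 holds, $\sigma>0$, and $\theta_k^2=k^{-1-2\alpha r}$ with $0<r<1/2$. Let $n\to\infty$ with $p/n\to\gamma(\eta)$, where $0<\eta<1$. With probability tending to one, a unique $\hat\lambda>0$ satisfies $\mathcal N_{\hat\lambda}=N_n$. Moreover $\mathcal R_{\hat\lambda}\to\sigma^2\varrho$ in probability, where $\varrho>0$ solves*
$$\frac{\varrho^{\alpha+1}}{(1+\varrho)^\alpha}=t\,J(\eta),\qquad J(\eta)=\frac{(1+(\alpha-2)\eta)^{\alpha+1}}{(1+(\alpha-1)\eta)^\alpha}.\tag{5}$$
*For $\alpha\le3$, the limit $\varrho$ is strictly decreasing in the width. For $\alpha>3$, it first decreases and then increases, with its minimum at*
$$\eta_\star=\frac2{(\alpha-1)(\alpha-2)}.$$
*Its infinite-width limit exceeds its value at every finite width exactly when $(\alpha-1)^{\alpha+1}\ge\alpha^\alpha$, that is, when $\alpha\ge4.141\ldots$*

**Remark:** The proof shows that $z/p\to1-\eta$. The optimal width is therefore $1+2/(\alpha(\alpha-3))$ times the effective dimension $z$, for every $t$. For $\alpha=4$, it is $3z/2$.

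## 5 Conclusion and future work

At equal norm, the growth of the kernel interpolant's norm decides whether width always helps, and cubic growth is the boundary. Beyond it, width can hurt repeatedly, though never by more than squaring the error.

Our general results concern deterministic equivalents. We have transferred them to the random estimator only for noisy power laws under Assumption 1. It remains open whether the square law holds for expected risks at finite $n$, and whether trained two-layer networks obey a similar law under the path norm.

## A Curves of constant norm

Put $\ell=\mathsf L/n$, $v=\mathsf N/p$ and $u=\kappa v$. The last formula in (2) reads $(p-q)v=B+w\ell/\kappa$. Inserting it into the formula for $\mathsf L$ gives
$$(n-q)\ell=A+wu,\qquad\mathsf N=B+qv+w\ell/\kappa.\tag{6}$$
Since $\xi_k^2(1-s_k)=\kappa s_k$, these equations can also be written as
$$\mathsf L=\sigma^2+\sum_k\frac{\kappa^2(\theta_k^2+\xi_k^2v)+\xi_k^4\ell}{(\xi_k^2+\kappa)^2},\qquad\mathsf N=\sum_k\frac{\xi_k^2(\theta_k^2+\xi_k^2v+\ell)}{(\xi_k^2+\kappa)^2}.\tag{7}$$

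Fix $n$. Call $(\kappa,v)$ a *state* if $\kappa>0$, $z(\kappa)\le n$ and $v\ge0$. Then $n-q\ge w>0$, so (6) defines positive numbers $\ell$ and $\mathsf N$.

Every model gives a state. Conversely, a state with $p:=\mathsf N/v\ge z$ gives a model through (1). Indeed, $A>0$ and (6) imply $(n-q)(p-q)>w^2$, so $\Upsilon<1$ and the steps above can be reversed. We work with all states, because a path of constant norm between two models could pass through states with $p<z$.

A dot denotes $d/d\log\kappa$, so that $\dot s_k=-s_k(1-s_k)$. Define
$$S_0=\sum_k\theta_k^2s_k(1-s_k)^2,\qquad S=\sum_ks_k^2(1-s_k),$$
$$\Gamma=S_0+uS-\ell\,(S-w^2/z).\tag{8}$$
Termwise differentiation gives
$$\dot z=-w,\qquad\dot w=2S-w,\qquad\dot A=2S_0.\tag{9}$$

**Lemma A.1.** *The states of a given norm $N$ form the graph of a smooth function $v(\kappa)$ over an interval. Along this graph, $\dot v>0$, and $\dot\ell$ has the sign of $\Gamma$.*

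*Proof.* By (6), at fixed $\kappa$ the norm is affine in $v$ with positive slope. So $\mathsf N=N$ defines a smooth real function $v(\kappa)$ on the interval $\{z\le n\}$. Where $v\ge0$, put
$$M=\sum_ks_k(1-s_k)^2(\theta_k^2+\xi_k^2v+\ell)=S_0+uS+\ell(w-S)>0.$$
Differentiating (7) with $n$ and $\mathsf N$ fixed yields
$$(n-q)\dot\ell-w\kappa\dot v=2(M-w\ell),\qquad w\dot\ell+q\kappa\dot v=2M.$$
Let $\Delta=q(n-q)+w^2>0$, and note that $zM-qw\ell=z\Gamma$. Solving the system,
$$\dot\ell=\frac{2z\Gamma}\Delta,\qquad\kappa\dot v=\frac{2\big[(n-z)M+w^2\ell\big]}\Delta>0.\tag{10}$$
Since $\dot v>0$ wherever $v\ge0$, the set $\{v\ge0\}$ is an interval. ∎

Thus increasing $p=N/v$ at fixed norm means decreasing $\kappa$. It lowers the risk where $\Gamma>0$.

## B Proofs for general spectra

### B.1 Proof of Theorem 3.1

We have $\dot H=-A/\kappa$, so $H'(z)=A/(\kappa w)>0$. By (9), the logarithmic derivative of this expression is $2S_0/A-2S/w$. It also equals $-wH''/H'$. Therefore
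$$\beta(z)=1+\frac{2z}w\Big(\frac Sw-\frac{S_0}A\Big).\tag{11}$$
Rearranging,
$$\Gamma_0:=S_0-\frac Aw\Big(S-\frac{w^2}z\Big)=\frac{Aw}{2z}\big(3-\beta(z)\big).\tag{12}$$

**Part (a).** Consider any state with $v>0$. If $S\le w^2/z$, then $\Gamma\ge uS>0$ by (8).

Suppose instead that $S>w^2/z$. Since $n-q\ge w$, equation (6) gives $\ell\le A/w+u$. Hence
$$\Gamma\ge S_0+uS-\Big(\frac Aw+u\Big)\Big(S-\frac{w^2}z\Big)=\Gamma_0+\frac{uw^2}z>0,$$
because $z\le n$ implies $\beta(z)\le3$. By Lemma A.1, $\ell$ is strictly increasing in $v$ along every curve of constant norm.

**Part (b).** The state $(\kappa_n,0)$ has $z=n$, $\ell=A/w$, norm $H(n)$ and $\Gamma=\Gamma_0$. By (10) and (12), at this state
$$\frac{d\ell}{dv}=\frac{\kappa_nn\Gamma_0}{Aw}=\frac{\kappa_n(3-\beta(n))}2 .$$
The curve through it contains states with every small $v>0$. These have $p=H(n)/v>n\ge z$, so they are models. Taylor's formula with $v=H(n)/p$ gives (3). If $\beta(n)>3$, all large finite widths beat infinite width, which proves the "only if" statement. ∎

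### B.2 Proof of Theorem 3.2

The two states satisfy $\kappa_2<\kappa_1$ and $v_2<v_1$. Subscripts here label the two states.

**Step 1: Reduction.** Let $\kappa_*$ minimize $\ell$ along the curve of constant norm over $[\kappa_2,\kappa_1]$. If the minimum equals $\ell_2$, then $\sigma^2\le\mathsf L_2\le\mathsf L_1$ and we are done.

Otherwise $\kappa_*>\kappa_2$, so $\dot\ell\le0$ at $\kappa_*$. Then $\Gamma\le0$ there, and (8) forces $u<\ell$. It suffices to prove the bound with the first state replaced by this minimizer. We may therefore assume
$$U:=u_1/\ell_1\in[0,1],\qquad Q:=\ell_2/\ell_1\ge1 .$$
The rescaling $(\boldsymbol\Lambda,\kappa,v,\mathsf N)\mapsto(\boldsymbol\Lambda/c,\kappa/c,cv,c\mathsf N)$ preserves $\ell$ and $u$. So we also assume $\kappa_1=1$.

**Step 2: Using the equality of norms.** Put $\mu=2-U\in[1,2]$. By (7), the contribution of an eigenvalue $e=\xi_k^2$ to $\mathsf L-\sigma^2-\mu\mathsf N$ is
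$$g(\kappa)(\theta_k^2+ev)+\frac{e(e-\mu)}{(e+\kappa)^2}\,\ell,\qquad g(\kappa)=\frac{\kappa^2-\mu e}{(e+\kappa)^2}.$$
Let $D_k$ be this contribution at the second state minus that at the first. The norms agree, so $\mathsf L_2-\mathsf L_1=\sum_kD_k$.

The function $g$ is increasing, since $g'(\kappa)=2e(\kappa+\mu)/(e+\kappa)^3$. Put $x=1/e$ and $s=1/(1+x)$, so that $eg(1)=s^2(x-\mu)$. The terms involving $g$ contribute at most
$$eg(1)(v_2-v_1)\le s^2\ell_1U(\mu-x)_+ .$$
Hence
$$\frac{D_k}{s^2\ell_1}\le U(\mu-x)_++(1-\mu x)\Big[Q\frac{(1+x)^2}{(1+\kappa_2x)^2}-1\Big].\tag{13}$$

**Step 3: Bounding each eigenvalue.** We claim that (13) is at most $Q(1+Ux)$. The bracket is nonnegative because $\kappa_2<1$. So if $\mu x\ge1$, then (13) is at most $U\mu=1-(1-U)^2\le Q$.

If $\mu x<1$, then $x<\mu$, and
$$(1-\mu x)(1+x)^2=1+Ux-(2\mu-1)x^2-\mu x^3\le1+Ux-x^2 .$$
In this case (13) is at most
$$Q(1+Ux)-x^2+U(\mu-x)-1+\mu x=Q(1+Ux)-(1-U-x)^2 .$$
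This proves the claim.

At the first state, $\sum s^2=q$ and $\sum s^2x=w$. Summing the claim and using (6),
$$\mathsf L_2-\mathsf L_1\le Q(q\ell_1+wu_1)=\frac{\mathsf L_2}{\mathsf L_1}\big(\mathsf L_1-A(\kappa_1)\big).$$
Thus $A(\kappa_1)\mathsf L_2\le\mathsf L_1^2$, and $A\ge\sigma^2$ gives the bound.

**Step 4: Sharpness.** Take $\boldsymbol\Lambda=\boldsymbol I_d$, $\boldsymbol\theta=0$, $\sigma=1$ and $\lambda=0$. For $p<n<d$, formula (2) gives, at widths $p$ and $\infty$,
$$\mathsf L_1=\frac n{n-p},\quad\mathsf N_1=\frac{p^2}{(d-p)(n-p)},\qquad\mathsf L_2=\frac d{d-n},\quad\mathsf N_2=\frac n{d-n}.$$
Let $b=j^2-3j+1$, and choose $n=jb$, $p=(j-1)b$ and $d=n+j$. Then $d-p=(j-1)^2$, so both norms equal $b$. The errors are $\mathsf L_1=j$ and $\mathsf L_2=b+1=(j-1)(j-2)$. ∎

### B.3 Proof of Proposition 3.3

Let $\epsilon>0$ be small. Put $m=\lceil\epsilon^{-3}\rceil$, $n=2m$, $N=16K+2$ and $b_j=1000^j$. The spectrum has $m$ eigenvalues equal to $1$, which carry no signal. For each $j\le K$, it also has one eigenvalue $\epsilon b_j$, with squared target coefficient $16\epsilon b_j$.

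Take $\kappa=\epsilon\tau$ with $\tau>0$ fixed. Then $B=16\sum_jb_j^2/(b_j+\tau)^2\in(0,16K)$, and (6) becomes
$$\big(\tfrac12+\epsilon\tau+O(\epsilon^2)\big)\mathsf L=1+16\epsilon\sum_j\frac{b_j\tau^2}{(b_j+\tau)^2}+O(\epsilon^2)\,mv,$$
$$N=B+(1+O(\epsilon))\,mv+\big(\tfrac12+O(\epsilon)\big)\mathsf L .$$
As $\epsilon\to0$, this linear system gives $\mathsf L\to2$ and $mv\to N-1-B\in(1,N-1)$. For small $\epsilon$, both $n$ and $p=N/v$ exceed $m+K\ge z$, so the state is a model. Its risk is
$$\mathsf R=1+2\epsilon E(\tau)+O(\epsilon^2),\qquad E(\tau)=16\sum_j\frac{b_j\tau^2}{(b_j+\tau)^2}-2\tau .$$
We have $E(b_j)\ge2b_j>0$, whereas
$$E(10b_j)\le16\sum_{i\le j}b_i+1600\,b_j^2\sum_{i>j}b_i^{-1}-20b_j\le\big(17.6\cdot\tfrac{1000}{999}-20\big)b_j<0.$$
By Lemma A.1, the values $\tau=10b_K,b_K,\dots,10b_1,b_1$ give increasing widths. ∎

## C Proofs under power laws

Let $f_\alpha(x)=1/(1+x^\alpha)$ and $h=\kappa^{1/\alpha}$, so that $s_k=f_\alpha(hk)$. Integration by parts gives $\int_0^\infty f_\alpha^{j+1}=(1-\frac1{j\alpha})\int_0^\infty f_\alpha^j$, and $\int_0^\infty f_\alpha=C_\alpha$. By convergence of Riemann sums, as $\kappa\to0$,
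$$z\sim C_\alpha\kappa^{-1/\alpha},\qquad\frac wz\to\frac1\alpha,\qquad\frac Sw\to\frac{\alpha-1}{2\alpha}.\tag{14}$$

### C.1 Proof of Theorem 4.1

**Lemma C.1.** *For $1<\alpha\le3$, the function $Z(h)=\sum_{k\ge1}f_\alpha(hk)$ satisfies $h^2Z''(h)\ge2Z(h)$ for all $h>0$.*

*Proof.* First let $\alpha=3$, and write $y=x^3$. We must show that $\sum_{k\ge1}\Psi(hk)\ge0$, where
$$\Psi(x)=\frac{x^2f_3''(x)-2f_3(x)}2=\frac{5y^2-5y-1}{(1+y)^3}.$$
For $h\ge1.06$ every term is positive, so assume $h<1.06$.

We have $\Psi(0)=-1$, and two integrations by parts give $\int_0^\infty\Psi=0$. With $\{\cdot\}$ denoting the fractional part, the trapezoidal rule with exact remainder gives
$$\sum_{k\ge1}\Psi(hk)=\frac12+\frac h2\int_0^\infty\{x/h\}\big(1-\{x/h\}\big)\Psi''(x)\,dx\ge\frac12-\frac h8\int_0^\infty(\Psi'')_- .$$
The derivatives are
$$\Psi'=\frac{3y^{2/3}(-5y^2+20y-2)}{(1+y)^4},\qquad\Psi''=\frac{12x(5y^3-45y^2+30y-1)}{(1+y)^5}.$$
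The cubic in $y$ changes sign in each of $[0.035,0.036]$, $[0.68,0.69]$ and $[8,9]$. Let $x_1<x_2<x_3$ be the corresponding zeros of $\Psi''$. Then $\Psi''<0$ exactly on $(0,x_1)\cup(x_2,x_3)$, and $\Psi'(0)=0$. Bounding each factor of $\Psi'$ on the three intervals,
$$\int_0^\infty(\Psi'')_-\le\sum_{i=1}^3|\Psi'(x_i)|\le3(0.11)(1.31)+\frac{3(0.781)(9.42)}{7.96}+\frac{3(4.33)(227)}{6561}<3.67 .$$
Since $1.06\cdot3.67/8<1/2$, the case $\alpha=3$ follows.

For $b=\alpha/3<1$, we use the classical Stieltjes representation
$$\frac1{1+y^b}=\int_0^\infty\frac{\nu(d\tau)}{1+y/\tau},\qquad\nu(d\tau)=\frac{\sin\pi b}\pi\cdot\frac{\tau^{b-1}\,d\tau}{1+2\tau^b\cos\pi b+\tau^{2b}} .$$
It says that $f_\alpha(x)=\int f_3(\tau^{-1/3}x)\,\nu(d\tau)$, with $\nu$ positive. Both $|xf_3'|$ and $|x^2f_3''|$ are bounded by multiples of $f_3$, so we may differentiate and sum under the integral. This gives
$$h^2Z''-2Z=2\int\sum_k\Psi(\tau^{-1/3}hk)\,\nu(d\tau)\ge0.\qquad∎$$

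**Part (a).** We have $h\,d/dh=\alpha\,d/d\log\kappa$. By (9), the lemma states that $\alpha^2(w-2S)+\alpha w\ge2z$. Therefore
$$\frac{w^2}z-S\ge\frac{w^2}z-\frac{\alpha+1}{2\alpha}w+\frac z{\alpha^2}=\frac{(w-z/\alpha)^2}z+\frac{3-\alpha}{2\alpha}w\ge0 .$$
By (11), $\beta\le1+2zS/w^2\le3$, and Theorem 3.1 applies.

**Part (b).** Dominated convergence gives $S_0\to0$, while $A\ge\sigma^2$. Inserting (14) into (11) gives $\beta\to\alpha$. For $\alpha>3$, apply (3).

**Part (c).** After division by $h^{2\alpha r}$, the quantities $S_0$ and $A$ are Riemann sums for
$$\int_0^\infty x^{-1-2\alpha r}f_\alpha(1-f_\alpha)^2\,dx\qquad\text{and}\qquad\int_0^\infty x^{-1-2\alpha r}(1-f_\alpha)^2\,dx .$$
Integration by parts shows that the ratio of these integrals is $r$. By (11) and (14), $\beta\to\alpha(1-2r)$. ∎

### C.2 Proof of Theorem 4.2

The left side of (4) increases in $x$. It is below the right side at $x=0$ and above it at $x=1$, so $x(\eta)$ is well defined. Since $\alpha-1-(\alpha-2)x>0$ on $(0,1)$, both $x(\eta)$ and $\gamma(\eta)$ are increasing.

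**Step 1: Limits of the equivalents.** Fix $\gamma=\lim p/n$. In this step, let $x$ range over $(0,\min(1,\gamma))$ and put $\eta=1-x/\gamma$. The function
$$c(x)=(C_\alpha/x)^\alpha(1-x)(1-x/\gamma)$$
decreases from $\infty$ to $0$. If $\lambda n^{\alpha-1}\to c(x)$, then (1) and (14) give $z/n\to x$. Dominated convergence gives $A\to\sigma^2$ and $\kappa B\to0$.

By (2), we then have $\mathsf R\to\sigma^2\varrho$ and $\mathsf N\sim T(x)\sigma^2(n/C_\alpha)^\alpha$, where
$$\frac\varrho{1+\varrho}=\lim\Upsilon=x\,\frac{1+(\alpha-2)\eta}{1+(\alpha-1)\eta},\tag{15}$$
$$T(x)=\frac{(1+\varrho)x^{\alpha+1}}{1+(\alpha-1)\eta}=\frac{x^{\alpha+1}}{1+(\alpha-1)\eta-x(1+(\alpha-2)\eta)}.\tag{16}$$
The same limits hold with $\boldsymbol\theta=0$. The last denominator is positive and decreases in $x$ at fixed $\gamma$, so $T$ is strictly increasing. The equation $T(x)=t$ is (4). Eliminating $x$ between it and (15) gives (5).

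**Step 2: Concentration.** Write $\mathcal N_\lambda=\mathcal B_\lambda+\mathcal V_\lambda$, where $\mathcal V_\lambda$ is the norm when $\boldsymbol\theta=0$. Let $\mathsf V$ be the value of $\mathsf N$ when $\boldsymbol\theta=0$. We use the following special case of [8, Theorem 3.3] and [2, Theorem E.2].

*Under the hypotheses of Theorem 4.2, let $p/n$ and $\lambda n^{\alpha-1}$ lie in a fixed compact subset of $(0,\infty)$. For each $D>0$ there is $C$ such that, for large $n$, with probability at least $1-n^{-D}-p^{-D}$,*
$$|\mathcal R_\lambda/\mathsf R-1|+|\mathcal V_\lambda/\mathsf V-1|\le n^{-1/2}\log^Cn .\tag{17}$$

We check the conditions of those theorems, using their notation.

- Their regularization levels satisfy $\lambda\asymp n^{1-\alpha}$ and $\gamma_+\ge\gamma_\lambda\ge p\lambda/n$, so all are polynomially bounded below.
- For a power law, $M_{\boldsymbol\Lambda}(k)=O(\log k)$. Hence $\rho_{\gamma_+}(p)=O(\log n)$ and $\tilde\rho_\lambda(n,p)=O(\log^2n)$, which gives both their growth conditions and the rate in (17).
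- The two ratios in [8, Assumption 3.2] are bounded, by (14) and by Riemann sums as in part (c) above. This uses $r<1/2$.
- The truncation index required there exists because $\xi_k^2/\sum_{j\ge k}\xi_j^2\to0$.

**Step 3: The signal contributes negligibly to the norm.** The quantity $\mathcal B_\lambda$ is the norm of the ridge solution for noiseless labels. By optimality of that solution, every $\boldsymbol a$ satisfies
$$\lambda\mathcal B_\lambda\le\|\boldsymbol G\boldsymbol\theta-\boldsymbol Z\boldsymbol a\|^2+\lambda\|\boldsymbol a\|^2 .$$
Fix $k$ and take $\boldsymbol a=p^{-1/2}\boldsymbol F\boldsymbol\Lambda^{-1}\boldsymbol\theta_{\le k}$. By the law of large numbers, $\|\boldsymbol a\|=O_{\mathbb P}(1)$ and $\boldsymbol F^\top\boldsymbol a/\sqrt p\to\boldsymbol\theta_{\le k}$ in $\ell^2$. Given $\boldsymbol F$, the first term on the right therefore has mean $n(\|\boldsymbol\theta_{>k}\|^2+o_{\mathbb P}(1))$.

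Since $k$ is arbitrary, Markov's inequality gives $\lambda\mathcal B_\lambda=o_{\mathbb P}(n)$. For $\lambda\asymp n^{1-\alpha}$, this means $\mathcal B_\lambda=o_{\mathbb P}(n^\alpha)$.

**Step 4: Matching the norm.** By Steps 1–3, at $\lambda=c(x)n^{1-\alpha}$ we have $\mathcal N_\lambda/N_n\to T(x)/t$ in probability. The map $\lambda\mapsto\mathcal N_\lambda$ is continuous and strictly decreasing when $\boldsymbol Z\ne0$. Let $x_0$ be the root of $T=t$. Taking $x$ on either side of $x_0$ shows that $\hat\lambda$ exists and is unique with probability tending to one, and that $\hat\lambda n^{\alpha-1}\to c(x_0)$ in probability.

Since $d\hat{\boldsymbol a}/d\lambda=-(\boldsymbol Z^\top\boldsymbol Z+\lambda)^{-1}\hat{\boldsymbol a}$, we have
$$\Big|\frac{d\sqrt{\mathcal R_\lambda}}{d\log\lambda}\Big|\le p^{-1/2}\|\boldsymbol F\|_F\sqrt{\mathcal N_\lambda}=O_{\mathbb P}(n^{\alpha/2}),$$
uniformly for $\lambda n^{\alpha-1}\in[c(x_0)/2,\,2c(x_0)]$. Apply (17), with $D>\alpha$ and a union bound, on a grid of mesh $n^{-\alpha}$ in $\log\lambda$. Comparing $\hat\lambda$ with its nearest grid point gives $\mathcal R_{\hat\lambda}\to\sigma^2\varrho$ in probability.

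**Step 5: Shape of the limit.** The left side of (5) increases in $\varrho$, and
$$\frac{J'(\eta)}{J(\eta)}=\frac{(\alpha-1)(\alpha-2)\eta-2}{(1+(\alpha-2)\eta)(1+(\alpha-1)\eta)}.$$
For $\alpha\le3$, this is negative on $(0,1)$. For $\alpha>3$, it changes sign once, from negative to positive, at $\eta_\star$.

It follows that $J(1)>J(\eta)$ for all $\eta\in(0,1)$ exactly when $J(1)\ge J(0)=1$. Finally, $\log J(1)=(\alpha+1)\log(\alpha-1)-\alpha\log\alpha$ has derivative $\log(1-1/\alpha)+2/(\alpha-1)>0$ in $\alpha$, and its unique zero is $4.141\ldots$ ∎
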